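\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,natbib,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}

\title[Learning about Informativeness: Criterion and Speed]{An Exact Criterion and the Speed of Learning about Informativeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an observer who tries to infer from the actions in a sequential social learning model whether private signals are informative or pure noise. Huang (2024) gives one tail condition under which he succeeds and another under which he fails. We close the gap between them: in her model he succeeds if and only if the ratio of the uninformative tail to the informative tail has an infinite integral on both sides. The test extends to asymmetric and bounded signals, and we prove her conjecture that perpetual disagreement characterizes learning with bounded signals. For a broad class of signals, including Gaussian ones, the same integrals give the exact first-order asymptotics of the logarithm of the observer's error probability.
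\end{abstract}

\maketitle

\section{Introduction}
A long string of identical decisions can mean that people know something. It can also mean that they are copying one another while their private information is worthless. A regulator who sees trades but not forecasts, or a platform that sees purchases but not the reasons for them, would like to tell these cases apart. When is this possible, and how long does it take?

\citet{huang} poses the first question in the model of \citet{banerjee}, \citet{bhw} and \citet{ss}. Agents take turns guessing a binary state, using earlier guesses and a private signal. All signals come from one source, which is either informative or unrelated to the state. \emph{Asymptotic learning of informativeness} holds if an observer of the actions almost surely identifies the type of the source in the limit.

Let $F_\fg$, $F_\fb$ and $F_0$ be the distribution functions of the private log-likelihood ratio in the good state, in the bad state, and under the uninformative source. Huang's main theorem concerns unbounded, symmetric, continuous signals that satisfy a density bound in the tails. Learning holds if both ratios
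\[
\frac{F_0(-x)}{F_\fb(-x)}\qquad\text{and}\qquad\frac{1-F_0(x)}{1-F_\fg(x)}
\]
stay bounded away from zero as $x\to\infty$ (\emph{fatter tails}). It fails under a \emph{thinner tails} condition, which forces one of the ratios to be $O(\ee^{-x})$. The theorem is silent on all rates of decay in between.

Our first main result (Theorem \ref{thm:test}) decides every case. Under her assumptions, learning holds if and only if
\begin{equation}\label{eq:intro}
\int_0^\infty\frac{F_0(-x)}{F_\fb(-x)}\,dx=\infty
\qquad\text{and}\qquad
\int_0^\infty\frac{1-F_0(x)}{1-F_\fg(x)}\,dx=\infty .
\end{equation}
Thus noise can be detected even when its extreme signals are vanishingly rare compared with those of the informative source: ratios of order $1/x$ suffice. When an integral converges, the observer has probability zero of becoming sure, even in the limit, that the source is uninformative (Proposition \ref{prop:zeroone}). The density bound, which requires the tail density to stay below a constant smaller than one, turns out to be sharp. The test can fail if that constant equals one (Proposition \ref{prop:irregular}).

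Theorem \ref{thm:test} needs neither symmetry nor unbounded signals. With bounded signals the integrals stop at the ends of the support, and one must add that information cascades never start. Learning is then still possible (Corollary \ref{cor:bounded}). On the way we show, with no distributional assumption beyond mutual absolute continuity, that learning is equivalent to perpetual disagreement under the uninformative source (Proposition \ref{prop:disagree}). Huang proves this under her assumptions and conjectures it for bounded signals.

Our second main result (Theorem \ref{thm:speed}) gives the speed of learning, which she also leaves open. For unbounded signals it reads as follows. Stop each integral in \eqref{eq:intro} at the point that the public log-likelihood ratio reaches, in continuous-time approximation, after $t$ identical actions. Let $\Lambda(t)$ be the smaller of the two values. If learning holds, then under mild conditions on the informative source the observer's error probability after $t$ actions is
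\[
\exp\big(-(1+o(1))\Lambda(t)\big).
\]
No further condition is placed on the noise. For Gaussian signals with variance $\sigma^2$ and Gaussian noise with variance $\tau^2>\sigma^2$, the error is $\exp(-t^{1-\sigma^2/\tau^2+o(1)})$.

The integrals have a simple meaning. Suppose that agents are choosing the good action and the public log-likelihood ratio is $x$. One more such action raises it by about $F_\fb(-x)$, so about $dx/F_\fb(-x)$ agents act while it moves from $x$ to $x+dx$. Under noise, each of them dissents with probability $F_0(-x)$. The first integral is therefore the total risk that a consensus on the good action has to survive. The rate requires a further argument, since the observer might be misled by histories with many switches as well as by an unbroken consensus. We construct a test that handles all such histories at once.

\subsection*{Related Literature}
The closest work is \citet{huang}, to whom the model and the link with perpetual disagreement are due. She reduces learning to the divergence of two series evaluated along a recursively defined belief path. She also settles the Gaussian case with equal variances, which her main theorem does not cover, by bounding these series with an integral. Our necessity argument is a general form of that calculation. The converse comparison, the treatment of bounded and irregular signals, and the error rate are our contributions. \citet{arieli} evaluate similar series in a model of misspecified agents whose private beliefs have power-law tails; see also \citet{chen}.

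The approximation of the public belief by a differential equation comes from \citet{hmt} and \citet{rv}. The former also show that the number of action switches under an informative source has an exponential tail. The latter give an integral test for a different property, namely a finite expected number of mistakes. We prove the versions of these tools that we need. The overturning principle is from \citet{ss}. Conditions that prevent cascades with bounded signals are studied by \citet{hh} and \citet{sst}, and the log-concavity argument in our bounded example follows the latter.

\section{Model}
We use the model of \citet{huang} with fewer assumptions on signals. Nature draws a state $\theta\in\{\fg,\fb\}$ uniformly and, independently, a type of source $\omega\in\{0,1\}$ with $\Prob[\omega=1]=\gamma\in(0,1)$. Given $(\omega,\theta)$, the private signals $s_1,s_2,\dots$ are i.i.d., with law $\mu_\theta$ if $\omega=1$ and law $\mu_0$ if $\omega=0$. The three laws are mutually absolutely continuous, and $\mu_\fg\ne\mu_\fb$. We write $\Prob_0$, $\Prob_1$ and $\Prob_{1,a}$ for probability conditional on $\omega=0$, on $\omega=1$, and on $(\omega,\theta)=(1,a)$.

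Agent $t$ sees $s_t$ and all earlier actions, and picks $a_t\in\{\fg,\fb\}$ to maximize the probability that $a_t=\theta$. An indifferent agent repeats her predecessor's action, and an indifferent first agent picks $\fg$.\footnote{Ties have probability zero when the private log-likelihood ratio has no atoms.} Let $H_t=(a_1,\dots,a_t)$. A \emph{switch} occurs in period $t$ if $a_{t+1}\ne a_t$, and $S$ is the total number of switches. A \emph{run} is a maximal block of equal consecutive actions. The action other than $a$ is denoted $a'$.

A finite history is \emph{feasible} if it has positive probability. By mutual absolute continuity, it then has positive probability under each of $\Prob_0$, $\Prob_{1,\fg}$ and $\Prob_{1,\fb}$.

\subsection*{Agents' Behavior}
Let $\ell=\log(d\mu_\fg/d\mu_\fb)$. The evidence that a signal carries against action $a$ is $Y_a=\log(d\mu_{a'}/d\mu_a)$, so $Y_\fg=-\ell$ and $Y_\fb=\ell$. For $x\ge0$ put
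\[
W_a(x)=\mu_{a'}(Y_a>x),\qquad C_a(x)=\mu_a(Y_a>x),\qquad U_a(x)=\mu_0(Y_a>x).
\]
These are the tails of $Y_a$ when $a$ is wrong, when $a$ is correct, and when the source is uninformative. Since $\mu_\fg\neq\mu_\fb$, the variable $\ell$ takes both signs with positive probability, so all three values at $x=0$ lie in $(0,1)$.

The \emph{lead} at time $t$ is the public log-likelihood ratio in favor of the latest action, computed as if the source were informative:
\[
x_t=\log\frac{\Prob_{1,a_t}[H_t]}{\Prob_{1,a_t'}[H_t]}.
\]
A \emph{feasible lead for $a$} is the lead of a feasible history that ends in $a$. The next lemma combines Lemma 1 of \citet{huang} with the overturning principle.

\begin{lemma}\label{lem:behavior}
Feasible leads are nonnegative. If $a_t=a$ and $x_t=x$, then agent $t+1$ switches if and only if $Y_a(s_{t+1})>x$. The new lead is $\phi_a(x)$ if she does not switch and $\psi_a(x)$ if she does, where
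\[
\phi_a(x)=x+\log\frac{1-C_a(x)}{1-W_a(x)},\qquad \psi_a(x)=\log\frac{W_a(x)}{C_a(x)}-x .
\]
\end{lemma}

\subsection*{Information Structure}
Let $z_a\in(0,\infty]$ be the essential supremum of $Y_a$, and let $\beta_a=1-\ee^{-z_a}$. The three tails are positive exactly on $[0,z_a)$. Signals are \emph{unbounded} if $z_\fg=z_\fb=\infty$, in which case $\beta_a=1$.

We use two properties of the pair $(\mu_\fg,\mu_\fb)$. Signals are \emph{cascade-free} if, for both $a$, every feasible lead for $a$ is below $z_a$. This says that a switch is always possible, and it is automatic for unbounded signals. Signals are \emph{regular} if
\[
\kappa:=\min_a\ \liminf_{x\uparrow z_a}\frac{W_a(\phi_a(x))}{W_a(x)}>0 .
\]
That is, one conforming action cannot make dissent less likely by an arbitrarily large factor. Always $\kappa\le1$.

\citet{huang} assumes that signals are unbounded, that $\ell$ has no atoms, that $F_\fg(x)+F_\fb(-x)=1$, and that the left tail of $F_\fb$ has a derivative $f_\fb$ with $\limsup_{x\to\infty}f_\fb(-x)<1$. We call these \emph{Huang's assumptions}. They imply regularity. Moreover, $\kappa=1$ whenever $W_a$ and its derivative tend to zero at $z_a$ for both $a$ (Lemma \ref{lem:check} in the appendix).

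\subsection*{Asymptotic Learning of Informativeness}
The observer's belief $q_t=\Prob[\omega=1\mid H_t]$ converges almost surely to $q_\infty=\Prob[\omega=1\mid a_1,a_2,\dots]$. Asymptotic learning of informativeness, or simply \emph{learning}, holds if $q_\infty=\omega$ almost surely. We measure its speed by
\[
e_t=\E[\min\{q_t,1-q_t\}],
\]
the smallest error probability of any guess of $\omega$ based on $H_t$. Note that
\[
(1-\gamma)\E_0[q_t]=\gamma\,\E_1[1-q_t]=\E[q_t(1-q_t)]\in[e_t/2,\,e_t].
\]
So $e_t$ also describes, up to constant factors, the expected weight on the wrong hypothesis under either source.

\section{Cumulative Tail Thickness}
We define the \emph{cumulative tail thickness} of the noise against action $a$ as
\[
I_a=\int_0^{z_a}\frac{U_a(x)}{W_a(x)}\,dx\in(0,\infty].
\]
For unbounded signals, $I_\fg$ and $I_\fb$ are the two integrals in \eqref{eq:intro}.

In this notation, Huang's fatter tails condition is $\liminf_{x\to\infty}U_a/W_a>0$ for both $a$. It makes both integrals infinite. Her thinner tails condition is $\limsup_{x\to\infty}U_a/C_a<\infty$ for some $a$. It makes $I_a$ finite, because
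\begin{equation}\label{eq:llr}
C_a(x)=\int_{\{Y_a>x\}}\ee^{-Y_a}\,d\mu_{a'}\le\ee^{-x}W_a(x).
\end{equation}

\begin{example}[Slowly Vanishing Ratios]\label{ex:slow}
Let the informative signals be Gaussian, and let $U_a(x)=x^{-p}W_a(x)$ for both $a$ and large $x$, where $p>0$. The tails are neither fatter nor thinner. The integrals diverge exactly when $p\le1$.
\end{example}

\begin{example}[Mixtures]\label{ex:mixture}
Following \citet{huang}, let $\mu_0=\alpha\mu_\fg+(1-\alpha)\mu_\fb$ with $\alpha\in(0,1)$. Then $\min\{\alpha,1-\alpha\}\le U_a/W_a\le1$. Hence $I_a=\infty$ exactly when $z_a=\infty$.
\end{example}

\begin{example}[Bounded Signals]\label{ex:bounded}
Fix $k>0$. Let $\mu_\fg$ and $\mu_\fb$ have densities on $(-1,1)$ proportional to $\ee^{s/2}(1-s^2)^k$ and $\ee^{-s/2}(1-s^2)^k$, and let $\mu_0$ be uniform on $(-1,1)$. Here $\ell=s$, $U_a(x)=(1-x)/2$ and $W_a(x)\asymp(1-x)^{k+1}$.\footnote{We write $f\asymp g$ if $f/g$ is bounded away from zero and infinity, and $f\sim g$ if $f/g\to1$.} The integrals diverge exactly when $k\ge1$.
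\end{example}

\section{Main Results}
\subsection{An Integral Test}

\begin{theorem}\label{thm:test}
Suppose signals are regular. Asymptotic learning of informativeness holds if and only if signals are cascade-free and $I_\fg=I_\fb=\infty$.
\end{theorem}

Signals that satisfy Huang's assumptions are regular and cascade-free, which gives a complete answer in her setting.

\begin{corollary}\label{cor:huang}
Under Huang's assumptions, learning holds if and only if \eqref{eq:intro} holds.
\end{corollary}

\subsubsection*{Perpetual Disagreement}
The theorem rests on the following equivalence. It extends Proposition 1 of \citet{huang} and proves the conjecture in her concluding section.

\begin{proposition}\label{prop:disagree}
For arbitrary signals, bounded or not, the events $\{q_\infty=0\}$ and $\{S=\infty\}$ coincide almost surely. Learning holds if and only if $\Prob_0[S=\infty]=1$.
\end{proposition}

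By definition, a failure of learning only means that $q_\infty\ne\omega$ with positive probability. The two integrals say much more.

\begin{proposition}\label{prop:zeroone}
Suppose signals are regular and cascade-free.
\begin{enumerate}
\item If $I_\fg$ or $I_\fb$ is finite, then almost surely $S<\infty$ and $q_\infty>0$.
\item Almost surely on the event that actions converge to $a$, we have $q_\infty=1$ if $I_a=\infty$ and $0<q_\infty<1$ if $I_a<\infty$.
\end{enumerate}
\end{proposition}

For instance, if $I_\fg=\infty$ and $I_\fb<\infty$, a herd on the good action certifies the source, whereas a herd on the bad action leaves the observer in doubt forever.

\subsection{Irregular Signals}
Much of Theorem \ref{thm:test} survives without regularity, but not all of it.

\begin{proposition}\label{prop:irregular}\hfill
\begin{enumerate}
\item For arbitrary signals, learning implies that signals are cascade-free and $I_\fg=I_\fb=\infty$.
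\item For arbitrary unbounded signals, learning holds if $\int_0^\infty\min\{1,U_a/W_a\}\,dx=\infty$ for both $a$.
\item There are signals with $I_\fg=I_\fb=\infty$ for which learning fails, and which satisfy Huang's assumptions except that $\limsup_{x\to\infty}f_\fb(-x)=1$.
\end{enumerate}
\end{proposition}

By (i) and (ii), both halves of Huang's theorem hold for all unbounded signals. For such signals the integral test is also exact whenever the ratios $U_a/W_a$ are bounded. By (iii), the strict density bound in Corollary \ref{cor:huang} cannot be replaced by a weak one.

\subsection{Speed of Learning}\label{sec:speed}
Suppose signals are cascade-free. Define the \emph{clock}
\[
T_a(x)=\int_0^x\frac{dy}{\beta_aW_a(y)}\quad\text{for }0\le x<z_a,
\]
and $T_a(x)=\infty$ for $x\ge z_a$. It approximates the number of conforming actions needed to build a lead of $x$, and it maps $[0,z_a)$ onto $[0,\infty)$ (Lemma \ref{lem:clock}). Let $u_a=U_a\circ T_a^{-1}$ and
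\begin{equation}\label{eq:Lambda}
\Lambda_a(t)=\int_0^tu_a(v)\,dv=\frac1{\beta_a}\int_0^{T_a^{-1}(t)}\frac{U_a(x)}{W_a(x)}\,dx,
\qquad \Lambda(t)=\min_a\Lambda_a(t).
\end{equation}
The function $u_a$ decreases to zero. Hence $\Lambda_a(t)=o(t)$, and $\Lambda_a(t)$ increases to $I_a/\beta_a$.

We need to exclude single actions that move the clock very far. Signals have \emph{no leaps} if there is an $M$ such that, for both $a$ and all $x\in[0,z_a)$,
\begin{equation}\label{eq:leaps}
T_a(\phi_a(x))\le T_a(x)+M\qquad\text{and}\qquad T_{a'}(\psi_a(x))\le M(1+x).
\end{equation}
This condition does not involve $\mu_0$. For regular unbounded signals it holds if both tails $W_a$ have hazard rates that are eventually bounded away from zero, as Gaussian and exponential tails do. It also holds if both hazard rates tend to zero at most polynomially fast, as for polynomial tails (Lemma \ref{lem:check}).

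\begin{theorem}\label{thm:speed}
Suppose signals are regular and have no leaps, and learning holds. Then
\[
\kappa\le\liminf_{t\to\infty}\frac{-\log e_t}{\Lambda(t)}\le\limsup_{t\to\infty}\frac{-\log e_t}{\Lambda(t)}\le1 .
\]
In particular, if $\kappa=1$ then $e_t=\exp(-(1+o(1))\Lambda(t))$. In that case we also have $-\log(1-q_t)\sim\Lambda_a(t)$ almost surely on the event that actions converge to $a$.
\end{theorem}

Since $\Lambda(t)=o(t)$, the error never decays exponentially. The rate is set by the action on which noise most easily sustains a consensus.

\subsection{Gaussian and Bounded Private Signals}
Sources that all pass the integral test can be learned at very different speeds.

\begin{corollary}\label{cor:gauss}
Let $\mu_\fg=\mathcal N(1,\sigma^2)$ and $\mu_\fb=\mathcal N(-1,\sigma^2)$.
\begin{enumerate}
\item If $\mu_0=\mathcal N(m_0,\tau^2)$ with $\tau>\sigma$, then $-\log e_t=t^{1-\sigma^2/\tau^2+o(1)}$.
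\item If $\mu_0$ is the mixture of Example \ref{ex:mixture}, then $-\log e_t\sim\min\{\alpha,1-\alpha\}\sqrt{8\log t}/\sigma$.
\item If $\mu_0$ is as in Example \ref{ex:slow} with $p=1$, then $e_t=(\log t)^{-1/2+o(1)}$.
\end{enumerate}
\end{corollary}

With bounded signals the actions do not reveal the state \citep{ss}. They can nevertheless reveal the type of the source.

\begin{corollary}\label{cor:bounded}
In Example \ref{ex:bounded}, learning holds if and only if $k\ge1$. As $t\to\infty$, we have $-\log e_t\asymp\log t$ if $k=1$, and $-\log e_t\asymp t^{1-1/k}$ if $k>1$.
\end{corollary}

\section{Analysis}
We first describe how the lead grows within a run. We then estimate the chance that a run survives under each source, and explain how the theorems follow. Full proofs are in the appendix.

\subsection{Dynamics of the Lead}
Let $D_a(x)=\phi_a(x)-x$ and $\Delta_a(x)=T_a(\phi_a(x))-T_a(x)$ be the effects of one conforming action on the lead and on the clock. For unbounded signals, the limit in the next lemma is due to \citet{hmt}.

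\begin{lemma}[Step Size]\label{lem:step}
There are constants $c,K>0$ such that, for both $a$ and all $x\ge0$,
\[
cW_a(x)\le W_a(x)-C_a(x)\le D_a(x)\le KW_a(x).
\]
If $W_a(x)\to0$ as $x\uparrow z_a$, then $D_a(x)/W_a(x)\to\beta_a$.
\end{lemma}

\begin{lemma}[Clock]\label{lem:clock}
Suppose signals are cascade-free. For every feasible lead $x$ for $a$, the iterates $\phi_a^n(x)$ increase to $z_a$. As $x\uparrow z_a$, we have $T_a(x)\to\infty$ and $U_a(x)\to0$. Finally, $\Delta_a\ge c$ on $[0,z_a)$, and
\[
1\le\liminf_{x\uparrow z_a}\Delta_a(x)\le\limsup_{x\uparrow z_a}\Delta_a(x)\le1/\kappa .
\]
\end{lemma}

These bounds do not depend on where a run starts, so we never need $\phi_a$ to be monotone.

\subsection{Survival of Runs}
Let $\pi(x)=1/(1+\ee^{-x})$, with $\pi(\infty)=1$.

\begin{lemma}[Informative Source]\label{lem:inf}
Given a feasible history with last action $a$ and lead $x$, let $p$ be the conditional $\Prob_1$-probability that another switch ever occurs.
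\begin{enumerate}
\item $p\le2/(1+\ee^x)$.
\item If signals are cascade-free, then $p\le(\pi(z_a)-\pi(x))/(\pi(z_a)-1/2)$.
\item $p\le1-\delta$ for some $\delta>0$ that does not depend on the history. Hence $\Prob_1[S\ge n]\le\ee^{-\delta n}$ for all $n$.
\end{enumerate}
\end{lemma}

Under $\Prob_0$, the probability that the next $t$ agents all conform after such a history is
\[
\Pi_a(x,t)=\prod_{0\le n<t}\big(1-U_a(\phi_a^n(x))\big),\qquad t\le\infty .
\]

\begin{lemma}[Uninformative Source]\label{lem:uninf}
Suppose signals are cascade-free, and let $x$ be a feasible lead for $a$.
\begin{enumerate}
\item If $I_a<\infty$, then $\Pi_a(x,\infty)\ge\delta_a$ for some $\delta_a>0$ that does not depend on $x$.
\item If $I_a=\infty$ and signals are regular, then as $t\to\infty$,
\[
(\kappa-o(1))\Lambda_a(t)\le-\log\Pi_a(x,t)\le(1+o(1))\Lambda_a(t).
\]
\end{enumerate}
\end{lemma}

\subsection{Outline of the Proofs of Theorems \ref{thm:test} and \ref{thm:speed}}
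By Lemma \ref{lem:inf}, an informative source always produces a herd, and it can produce one after any feasible history. So learning holds exactly when noise can produce none. Lemma \ref{lem:uninf} converts this into the integral test.

For the rate, the history in which the first $t$ agents agree already forces an error of about $\ee^{-\Lambda(t)}$. To match this, the observer accepts the source as informative when three things hold: there were $O(\Lambda(t))$ switches, only a small multiple of $\Lambda(t)$ of them overturned a well-established lead, and none overturned a lead above $\Lambda(t)$. An informative source fails these checks with probability $O(\ee^{-\Lambda(t)})$. On any history that passes them, the risk of dissent that noise accumulates at well-established leads is at least about $\kappa\Lambda(t)$, wherever the switches fall. An exponential supermartingale then shows that noise rarely produces so little dissent.

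\section{Conclusion}
One quantity, the integrated ratio of uninformative to informative tails, determines both whether and how fast actions reveal the type of the source. For regular signals the criterion is complete. Without regularity we have a necessary condition and a sufficient condition, together with an example in which the necessary one is not sufficient.

Our rate is exact when $\kappa=1$ and is determined up to the factor $\kappa$ otherwise. We do not determine it for signals with leaps. We have also kept the uniform prior on the state, which makes behavior independent of beliefs about the source. With other priors, or with two informative sources, the lead no longer summarizes the history, and a different analysis is needed.

\appendix
\numberwithin{equation}{section}

\section{Proofs for the Integral Test}
We drop the subscript $a$ when the action is fixed.

\begin{proof}[Proof of Lemma \ref{lem:behavior}]
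Given $\omega=0$, the state is uniform and independent of all signals. This event therefore adds the same amount to the expected payoffs of the two actions. So agent $t+1$ picks an action $\tilde a$ that maximizes $\Prob_{1,\tilde a}[H_t]\,\frac{d\mu_{\tilde a}}{d\mu_0}(s_{t+1})$; for the first agent the history is empty. Integrating this comparison over the signals at which she picks $a_{t+1}$ gives $x_{t+1}\ge0$. For $t\ge1$, the log of the ratio of the value for $a$ to the value for $a'$ is $x-Y_a(s_{t+1})$, which gives the switching rule. She thus switches with probability $C_a(x)$ under $\Prob_{1,a}$ and $W_a(x)$ under $\Prob_{1,a'}$, and the formulas follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
For $x\ge z$ all terms vanish, so let $x<z$. From $1-1/v\le\log v\le v-1$ we get
\[
W-C\le\frac{W-C}{1-C}\le D\le\frac{W-C}{1-W}.
\]
By \eqref{eq:llr}, $C(x)/W(x)$ is the mean of $\ee^{-Y}$ under $\mu_{a'}$ given $Y>x$. It is nonincreasing in $x$, is below one at $x=0$, and tends to $\ee^{-z}$ as $x\uparrow z$. The claims follow with $c=\min_a(1-C_a(0)/W_a(0))$ and $K=\max_a1/(1-W_a(0))$.
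\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clock}]
Since $W$ is nonincreasing, for $x<z$ we have
\begin{equation}\label{eq:Delta}
\frac{D(x)}{\beta W(x)}\le\Delta(x)\le\frac{D(x)}{\beta W(\phi(x))},
\end{equation}
where the last two terms are infinite if $\phi(x)\ge z$. As $\beta\le1$, Lemma \ref{lem:step} gives $\Delta\ge c$.

Let $x$ be a feasible lead for $a$. One exists, because the first agent takes each action with positive probability. Conforming always has positive probability, so every $\xi_n=\phi^n(x)$ is feasible and hence below $z$. The sequence is increasing. If its limit $y$ were below $z$, every step would be at least $cW(y)>0$, which is impossible. Thus $\xi_n\uparrow z$. Since $T(\xi_n)\ge cn$, the clock tends to infinity at $z$.

If $z<\infty$, this forces $W\to0$ at $z$. Then $Y$ has no atom at $z$, so $U\to0$ too. If $z=\infty$, both limits are immediate. The remaining bounds follow from \eqref{eq:Delta}, Lemma \ref{lem:step} and the definition of $\kappa$.
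\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inf}]
Start the process $\Prob_1[\theta=a\mid H_n]$ at the given history, and stop it once an action $a'$ is observed. It is a bounded $\Prob_1$-martingale with initial value $\pi(x)$. By Lemma \ref{lem:behavior}, its final value is at most $1/2$ if a switch occurs. Otherwise its final value is at most $v$, where we can take $v=1$ in general and $v=\pi(z_a)$ if signals are cascade-free. Thus $\pi(x)\le p/2+(1-p)v$, which gives (i) and (ii).

For (iii), fix $0<y<\min_az_a$. By Lemma \ref{lem:step}, for all $x\ge0$,
\[
\phi_a(x)\ge x_*:=\min\{y,\,cW_\fg(y),\,cW_\fb(y)\}>0 .
\]
Since $C_a(x)\le W_a(x)\le W_a(0)$, the next agent conforms with probability at least $1/K$. Applying (i) after her action gives the claim with $\delta=(1-2/(1+\ee^{x_*}))/K$. Using this bound at the start of each run gives $\Prob_1[S\ge n]\le(1-\delta)^n$.
\end{proof}

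\begin{proof}[Proof of Lemma \ref{lem:uninf}]
Let $\xi_n=\phi^n(x)$, so that $U(\xi_n)=u(T(\xi_n))$. We use $v\le-\log(1-v)\le v/(1-v)$.

(i) Since $T(\xi_n)\ge cn$ and $u$ is nonincreasing,
\[
-\log\Pi(x,\infty)\le\frac{\sum_{n\ge0}u(cn)}{1-U(0)}\le\frac{1+I/(c\beta)}{1-U(0)} .
\]

(ii) Fix $\eps\in(0,1)$ and let $\lambda=(1+\eps)/\kappa>1$. By Lemma \ref{lem:clock}, $(1-\eps)n\le T(\xi_n)\le\lambda n$ for all large $n$. Comparing sums with integrals gives
\[
\sum_{n<t}u(\lambda n)\ge\frac{\Lambda_a(\lambda t)}\lambda\ge\frac{\Lambda_a(t)}\lambda,
\qquad
\sum_{n<t}u((1-\eps)n)\le1+\frac{\Lambda_a(t)}{1-\eps}.
\]
Up to an additive constant, $\sum_{n<t}U(\xi_n)$ therefore lies between $\Lambda_a(t)/\lambda$ and $\Lambda_a(t)/(1-\eps)$. In particular it diverges. Its terms tend to zero, so it is asymptotic to $-\log\Pi(x,t)$. Now let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disagree}]
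By Lemma \ref{lem:inf}(iii), $\E[q_\infty\mathbf 1\{S=\infty\}]=\gamma\Prob_1[S=\infty]=0$. So $q_\infty=0$ almost surely on $\{S=\infty\}$.

The event $\{S<\infty\}$ is a countable set of action sequences. Let $h$ be one of them with $\Prob[h]>0$. It consists of a feasible history $\bar h$, with some last action $a$ and lead $x$, followed by $a$ forever. Therefore
\begin{equation}\label{eq:atom}
\Prob_1[h]\ge\delta\,\Prob_1[\bar h]>0,\qquad \Prob_0[h]=\Prob_0[\bar h]\,\Pi_a(x,\infty),
\end{equation}
and on this sequence
\begin{equation}\label{eq:bayes}
q_\infty=\frac{\gamma\Prob_1[h]}{\gamma\Prob_1[h]+(1-\gamma)\Prob_0[h]}>0 .
\end{equation}
This proves the first claim, and shows that learning requires $\Prob_0[S=\infty]=1$. Conversely, suppose $\Prob_0[S=\infty]=1$. Then $q_\infty=0$ holds $\Prob_0$-almost surely. Also $\Prob_0[h]=0$ for every such $h$, so by \eqref{eq:bayes}, $q_\infty=1$ holds $\Prob_1$-almost surely.
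\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
By Proposition \ref{prop:disagree} and the second formula in \eqref{eq:atom}, which holds for every feasible $\bar h$, learning is equivalent to
\begin{equation}\label{eq:criterion}
\Pi_a(x,\infty)=0\quad\text{for both $a$ and every feasible lead $x$ for $a$.}
\end{equation}
A feasible lead $x\ge z_a$ has $\Pi_a(x,\infty)=1$. So \eqref{eq:criterion} implies that signals are cascade-free, and then Lemma \ref{lem:uninf}(i) gives $I_\fg=I_\fb=\infty$. This direction does not use regularity. The converse follows from Lemma \ref{lem:uninf}(ii), since $\Lambda_a(t)\to\infty$ when $I_a=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zeroone}]
Let $I_a<\infty$. Under $\Prob_0$, each run of $a$ lasts forever with conditional probability at least $\delta_a$. Runs alternate between the two actions, so $\Prob_0[S\ge2n]\le(1-\delta_a)^n$. Together with Lemma \ref{lem:inf}(iii) and Proposition \ref{prop:disagree}, this proves (i). Part (ii) follows from \eqref{eq:atom}, \eqref{eq:bayes} and Lemma \ref{lem:uninf}.
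\end{proof}

\section{Speed of Learning}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
By Theorem \ref{thm:test}, signals are cascade-free and $\Lambda(t)\to\infty$.

\medskip\noindent\emph{Step 1: a lower bound on the error.}
We have $e_t=\sum_h\min\{\gamma\Prob_1[h],(1-\gamma)\Prob_0[h]\}$, where $h$ ranges over histories of length $t$. Keep only the term $h=(a,\dots,a)$. By Lemma \ref{lem:inf}(iii), $\Prob_1[h]$ is bounded away from zero as $t\to\infty$. By Lemma \ref{lem:uninf}(ii), $\Prob_0[h]\ge\exp(-(1+o(1))\Lambda_a(t))$. This holds for both $a$, so $-\log e_t\le(1+o(1))\Lambda(t)$.

\medskip\noindent\emph{Step 2: a test.}
Fix $\eps\in(0,1)$ and let $\lambda=(1+\eps)/\kappa>1$. Using Lemma \ref{lem:clock}, choose $y_a\in(0,z_a)$ such that for all $x\in[y_a,z_a)$,
\begin{equation}\label{eq:high}
\Delta_a(x)\le\lambda\qquad\text{and}\qquad\frac{\pi(z_a)-\pi(x)}{\pi(z_a)-1/2}\le\ee^{-1/\eps^2}.
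\end{equation}
Call period $i$ \emph{high} if $x_i\ge y_{a_i}$, and \emph{low} otherwise. Among periods $i<t$, let $S_t$ count those with a switch, and let $N_t$ count the high ones with a switch. Write $\Lambda$ for $\Lambda(t)$. Let $E_t$ be the event that
\[
S_t\le\Lambda/\delta,\qquad N_t\le\eps^2\Lambda,\qquad\text{and $x_i\le\Lambda$ in every period $i<t$ with a switch.}
\]
This event is determined by $H_t$. Guessing $\omega=1$ exactly on $E_t$ shows that
\begin{equation}\label{eq:error}
e_t\le\Prob_1[E_t^c]+\Prob_0[E_t].
\end{equation}

\medskip\noindent\emph{Step 3: the informative source rarely fails the test.}
Lemma \ref{lem:inf}(iii) gives $\Prob_1[S_t>\Lambda/\delta]\le\ee^{-\Lambda}$. Next, apply Lemma \ref{lem:inf}(ii) and \eqref{eq:high} at the first high period, and again at the first high period after each high switch. These are stopping times, so $\Prob_1[N_t\ge n]\le\ee^{-n/\eps^2}$ for every $n$. Hence $\Prob_1[N_t>\eps^2\Lambda]\le\ee^{-\Lambda}$. Finally, apply Lemma \ref{lem:inf}(i) at the first period in which the lead exceeds $\Lambda$. It shows that the third requirement fails with probability at most $2\ee^{-\Lambda}$. In total,
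\begin{equation}\label{eq:P1}
\Prob_1[E_t^c]\le4\ee^{-\Lambda}.
\end{equation}

\medskip\noindent\emph{Step 4: accumulated risk.}
Let $A_t$ be the sum of $U_{a_i}(x_i)$ over high periods $i<t$. We claim that
\begin{equation}\label{eq:risk}
A_t\ge(1-o(1))\Lambda/\lambda\quad\text{on }E_t,
\end{equation}
where the $o(1)$ term is uniform over feasible histories in $E_t$.

Fix such a history. The clock reading in period $i$ is $T_{a_i}(x_i)$. Within a run it rises by at least $c$ per period, so each run has at most $n_0=1+\max_aT_a(y_a)/c$ low periods. Let $n_a$ be the number of high periods $i<t$ with $a_i=a$. There are at most $1+\Lambda/\delta$ runs, and $\Lambda=o(t)$, so
\[
n_\fg+n_\fb\ge t-1-n_0(1+\Lambda/\delta)=(1-o(1))t .
\]

Consider the first high period of a run. If it is period $1$, its clock reading takes one of two fixed finite values. If it follows a low period of the same run, the reading is at most $\max_aT_a(y_a)+M$ by \eqref{eq:leaps}. Otherwise it directly follows a switch, and the reading is at most $m:=M(1+\Lambda)$ by \eqref{eq:leaps} and the definition of $E_t$. For large $t$, the bound $m$ covers all three cases. All later periods of the run are high, and by \eqref{eq:high} each adds at most $\lambda$ to the clock.

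Now number the high periods with action $a$ as $j=0,\dots,n_a-1$, in order of time and across all runs. The one numbered $j$ has at most $j$ earlier high periods in its own run, so its clock reading is at most $m+\lambda j$. Since $u_a$ is nonincreasing, $\lambda\geq1$ and $n_a\le t$, these periods contribute to $A_t$ at least
\[
\sum_{j<n_a}u_a(m+\lambda j)\ge\frac1\lambda\int_m^{m+n_a}u_a
\ge\frac{n_a}{\lambda t}\int_m^{m+t}u_a
\ge\frac{n_a}{\lambda t}\big(\Lambda_a(t)-\Lambda_a(m)\big).
\]
Here $\Lambda_a(t)\ge\Lambda$. Also $m\to\infty$, so $\Lambda_a(m)=o(m)=o(\Lambda)$. Summing over $a$ proves \eqref{eq:risk}.

\medskip\noindent\emph{Step 5: the uninformative source rarely passes the test.}
Let $b=1-\ee^{-1/\eps}$. A Bernoulli variable $B$ with mean $v$ satisfies $\E[\ee^{-B/\eps}]=1-bv\le\ee^{-bv}$. Under $\Prob_0$, a switch occurs in period $i$ with probability $U_{a_i}(x_i)$ given $H_i$, and $H_i$ determines whether period $i$ is high. Thus $\exp(bA_n-N_n/\eps)$, $n\ge1$, is a $\Prob_0$-supermartingale with initial value one. By Markov's inequality and \eqref{eq:risk},
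\[
\Prob_0[E_t]\le\exp\big(-(b/\lambda-\eps-o(1))\Lambda\big).
\]
Combining this with \eqref{eq:error} and \eqref{eq:P1} gives
\[
\liminf_{t\to\infty}\frac{-\log e_t}{\Lambda(t)}\ge\frac{(1-\ee^{-1/\eps})\kappa}{1+\eps}-\eps ,
\]
and the right side tends to $\kappa$ as $\eps\to0$.

\medskip\noindent\emph{Step 6: the belief along a herd.}
Let $\kappa=1$, and take a feasible history of length $t_0$ with last action $a$ and lead $x$, followed by $a$ forever. Along this sequence $\Prob_1[H_t]$ has a positive limit by \eqref{eq:atom}, and $\Prob_0[H_t]=\Prob_0[H_{t_0}]\,\Pi_a(x,t-t_0)$. By Bayes' rule and Lemma \ref{lem:uninf}(ii),
\[
-\log(1-q_t)=-\log\Pi_a(x,t-t_0)+O(1)\sim\Lambda_a(t).\qedhere
\]
\end{proof}

\section{Irregular Signals}

\begin{proof}[Proof of Proposition \ref{prop:irregular}]
Part (i) was shown in the proof of Theorem \ref{thm:test}.

\medskip\noindent(ii) Fix $a$ and a feasible lead $x$, and let $\xi_n=\phi^n(x)\uparrow\infty$. Call $n$ \emph{steep} if $W(\xi_{n+1})<W(\xi_n)/2$. The value $W(\xi_n)$ at least halves from one steep index to the next. By Lemma \ref{lem:step}, the intervals $[\xi_n,\xi_{n+1}]$ with $n$ steep therefore have total length at most $2K$. For every other $n$,
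\[
\int_{\xi_n}^{\xi_{n+1}}\frac UW\le KW(\xi_n)\frac{U(\xi_n)}{W(\xi_{n+1})}\le2KU(\xi_n).
\]
Hence $\int_x^\infty\min\{1,U/W\}\le2K+2K\sum_nU(\xi_n)$. So the series diverges and \eqref{eq:criterion} holds.

\medskip\noindent(iii) \emph{The informative source.}
Let $v_j=j^2+1$ for $j\ge1$. We construct a positive $C^1$ function $W$ on $[1,\infty)$ with $W(1)=1/4$ and $-1\le W'<0$. Define it on $[1,v_1]$ with $W'(v_1)=-1$. Having reached $v_j$, continue with slope $-1$ up to a point $w_j<v_j+W(v_j)$, chosen so close to this bound that
\[
J_j:=\int_{v_j}^{w_j}\frac{dy}{W(y)}=\log\frac{W(v_j)}{W(w_j)}\ge j^2\Big(4+\int_1^{v_j}\frac{dy}{W(y)}\Big).
\]
Then extend $W$ to $v_{j+1}$, keeping it positive and arriving with slope $-1$. Since $W(w_j)\le\ee^{-J_j}$, we have $W\to0$.

Put $f=-W'$ on $[1,\infty)$. As $\int_1^\infty(1+\ee^{-y})f(y)\,dy\le1/2$, we can extend $f$ to a positive continuous function on $[0,\infty)$ with $\int_0^\infty(1+\ee^{-y})f(y)\,dy=1$. Set $f(-y)=\ee^{-y}f(y)$ for $y>0$, and let $\mu_\fg$ and $\mu_\fb$ have densities $f(s)$ and $f(-s)$. Then $\ell=s$, and the signals are symmetric and unbounded with $\limsup_{x\to\infty}f_\fb(-x)=1$. The common tail $W_\fg=W_\fb$ extends $W$ to $[0,\infty)$. Since $W\ge1/4$ on $[0,1]$, we have $T(v_j)\le J_j/j^2$. Also $J_j/j^2\ge1$.

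Fix a feasible lead $x$ for $\fg$. Let $\xi_n=\phi^n(x)$ and $\nu(y)=\#\{n:\xi_n<y\}$. Lemma \ref{lem:clock} gives $\nu(y)\le1+T(y)/c$. If $\xi_n$ and $\xi_{n+1}$ both lie in $[v_j,w_j]$, then Lemma \ref{lem:step} and \eqref{eq:llr} give
\[
W(\xi_{n+1})=W(\xi_n)-D(\xi_n)\le C(\xi_n)\le\ee^{-j^2}W(\xi_n).
\]
So at most $1+J_j/j^2$ of the points $\xi_n$ lie in $[v_j,w_j]$. Adding the bound on $\nu(v_j)$ yields
\begin{equation}\label{eq:count}
\nu(w_j)\le(3+1/c)\,J_j/j^2 .
\end{equation}

\emph{The uninformative source.}
Choose $w_j'\in(v_j,w_j)$ with $\int_{v_j}^{w_j'}dy/W(y)=J_j/2$. Let $\mu_0$ be symmetric about zero, with the density of $|s|$ proportional to
\[
\frac{\ee^{-y}}{1+T(y)}+\sum_{j\ge1}\frac{\mathbf 1\{w_j'\le y\le w_j\}}{J_j\,(w_j-w_j')} .
\]
This function is positive, and it is integrable because $J_j\ge j^2$. So the three laws are mutually absolutely continuous and have no atoms. They are distinct, since only $\mu_0$ is symmetric about zero.

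By Tonelli's theorem, $I_\fg=I_\fb=\frac12\E_0[T(|s|)]$. This is infinite, because $T\ge J_j/2$ on $[w_j',w_j]$. Likewise $\sum_nU(\xi_n)=\frac12\E_0[\nu(|s|)]$. This is finite, by $\nu\le1+T/c$ for the first term of the density and by \eqref{eq:count} for the sum. Hence $\Pi_\fg(x,\infty)>0$, and learning fails by \eqref{eq:criterion}.
\end{proof}

\section{Gaussian and Bounded Private Signals}
We begin with sufficient conditions for regularity and for the absence of leaps.

\begin{lemma}\label{lem:check}\hfill
\begin{enumerate}
\item Suppose that, for both $a$, the tail $W_a$ is differentiable on a left neighborhood of $z_a$, tends to zero at $z_a$, and satisfies $\beta_a\limsup_{x\uparrow z_a}|W_a'(x)|\le d<1$. Then $\kappa\ge1-d$.
\item Suppose signals are unbounded and regular, and the hazard rates $\eta_a=-W_a'/W_a$ exist for large $x$. Signals have no leaps if $\liminf_{x\to\infty}\eta_a(x)>0$ for both $a$. The same is true if, for both $a$, $\eta_a(x)\to0$ and $\eta_a(x)\ge x^{-k}$ for some $k>0$ and all large $x$.
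\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the mean value theorem, $W(x)-W(\phi(x))\le D(x)\sup_{x<y<z}|W'(y)|$ for $x$ near $z$. Divide by $W(x)$ and apply Lemma \ref{lem:step}.

(ii) By \eqref{eq:Delta}, $\Delta(x)\le KW(x)/W(\phi(x))$. This is bounded for large $x$ by regularity, and on bounded sets because $\phi(x)\le x+K$. That proves the first inequality in \eqref{eq:leaps}.

For the second, note that $\psi_a$ is bounded on bounded sets. For large $x$, the bound $C_a(x)\ge\ee^{-x-1}(W_a(x)-W_a(x+1))$ and the mean value theorem give
\[
\psi_a(x)\le1-\log\big(1-\ee^{-\eta_a(y)}\big)\quad\text{for some }y\in(x,x+1).
\]
In the first case $\psi_a$ is therefore bounded. In the second, $\psi_a(x)\le k\log x+O(1)$. Also $\eta_{a'}\to0$ gives $T_{a'}(y)\le y/W_{a'}(y)=\ee^{o(y)}$. Hence $T_{a'}(\psi_a(x))\le x^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Here $\ell=2s/\sigma^2$. Gaussian densities tend to zero and Gaussian hazard rates tend to infinity. By Lemma \ref{lem:check}, $\kappa=1$ and there are no leaps. In all three cases $I_\fg=I_\fb=\infty$, so $-\log e_t\sim\Lambda(t)$.

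We have $-\log W_a(x)\sim\sigma^2x^2/8$, and $1/W_a(x-1)\le T_a(x)\le x/W_a(x)$ for $x\geq1$. Hence $T_a^{-1}(t)\sim\sqrt{8\log t}/\sigma$, in agreement with \citet{hmt}. In case (i), $-\log U_a(x)\sim\sigma^4x^2/(8\tau^2)$, so $u_a(v)=v^{-\sigma^2/\tau^2+o(1)}$. In case (ii), \eqref{eq:llr} shows that $U_\fg/W_\fg\to1-\alpha$ and $U_\fb/W_\fb\to\alpha$. In case (iii), $\int_0^xU_a/W_a\sim\log x$. Substituting in \eqref{eq:Lambda} gives the three rates.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
The example is symmetric, $z=1$, and the densities vanish at $\pm1$. So $\kappa=1$ by Lemma \ref{lem:check}(i). In particular $\phi(x)<1$ for all $x<1$ close enough to $1$.

Let $Q$ be the distribution function of $Y=Y_a$ under $\mu_{a'}$. Its density is log-concave, so $Q$ is log-concave \citep{bb}. Thus $Q(x-v)/Q(x)$ is nondecreasing in $x\geq0$ for each $v\ge0$. This says that the law of $x-Y$ given $Y\le x$ increases stochastically in $x$. Since $\ee^{\phi(x)}$ is the mean of $\ee^{x-Y}$ under $\mu_{a'}$ given $Y\le x$, the map $\phi$ is nondecreasing. It follows that $\phi<1$ on all of $[0,1)$.

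Next, $\psi$ is continuous on $[0,1)$, and $C(x)>\ee^{-1}W(x)$ gives $\psi(x)<1-x$. So $\sup\psi<1$. The first lead is $\phi(0)<1$, and by induction signals are cascade-free. Theorem \ref{thm:test} now shows that learning holds exactly when $k\ge1$.

The increment $\Delta$ is bounded near $1$ by Lemma \ref{lem:clock}, and it is at most $T(\phi(y))<\infty$ on each interval $[0,y]$ with $y<1$. Together with $\sup\psi<1$, this shows that there are no leaps. Finally, $T(x)\asymp(1-x)^{-k}$ as $x\uparrow1$, so $u(v)\asymp v^{-1/k}$ as $v\to\infty$. Theorem \ref{thm:speed} gives the rates.
\end{proof}

\end{document}
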